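# The time for community assembly to solve a Gaussian random quadratic program in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uninvadable steady state of MacArthur's consumer resource model solves a quadratic program. We ask how long an ecosystem needs to find this state when each of $S$ species immigrates at unit rate and the community relaxes between arrivals. For Gaussian random programs with species and resources in fixed proportion, and under an explicit feasibility condition, we prove that assembly from an empty habitat takes time $(\tfrac32+o(1))\log S$. The constant is independent of the parameters of the ensemble, and it exceeds the constant $1$ for the arrival of every species. We also determine the time from any initial community up to $O(\log\log S)$. On typical instances only $O(S)$ arrivals succeed on average, so the corresponding active-set method finds the exact optimum after a linear number of insertions.

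---

Mehta, Cui, Wang and Marsland showed that quadratic programming (QP) is dual to MacArthur's Consumer Resource Model (MCRM), with variables acting as resources and Lagrange multipliers as species [1, 2]. The cavity method then describes the optimum of a large random QP [1, 3, 4]. These results concern steady states. They leave open whether an ecosystem is an efficient optimizer when its species arrive one at a time and can displace each other [5].

In stable symmetric competition models, sequential assembly reaches the same final state as introducing all species at once [6]. Assembly times have been computed numerically in a model food web [7], and cavity arguments describe long sequences of invasions by new strains [8]. In optimization, assembly is a close relative of the classical active-set methods [9]. These can need exponentially many insertions [10, 11], and the usual global condition measures are exponentially bad even for random polytopes [12]. The classical average-case bounds for pivoting are quadratic and concern parametric rules [13].

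Here we determine the assembly time for the random ensemble of [1], under a feasibility condition. The answer has no free parameter at leading order. To our knowledge, no sharp law for this time was previously known, even at the level of the cavity method. The proofs, given in the Appendices, do not assume the cavity equations.

## Community assembly as an algorithm

Let $C=(c_{i\alpha})$ be an $S\times M$ matrix. The QP and its ecological dual are

$$\text{minimize }\tfrac12|R-K|^2\quad\text{subject to } CR\le m,\ R\ge0,\tag{1}$$

$$\dot\lambda_i=\lambda_i\,(CR-m)_i,\qquad \dot R_\alpha=R_\alpha\,(K-R-C^T\lambda)_\alpha .\tag{2}$$

The Lagrangian dual of (1) is to minimize

$$\Phi(\lambda)=\tfrac12\big|(K-C^T\lambda)_+\big|^2+m\cdot\lambda\quad\text{over }\lambda\ge0 .\tag{3}$$

A *community* is the minimizer of $\Phi$ among vectors supported on some subset of the species pool. For a feasible, generic program it is unique, and (2) converges to it when started with those species and all resources present (Appendix A). The community of the whole pool is the *climax* $\lambda^*$. Its resource vector $R^*$ solves (1).

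Assembly proceeds as follows. Each species arrives at the times of an independent Poisson process of rate one. When species $i$ arrives, the community is replaced by the minimizer over the current residents and $i$. Depleted resources may regrow, but an extinct species must immigrate again. An arrival *succeeds*, meaning that it changes the community, exactly when constraint $i$ is violated. Assembly is therefore a dual active-set method: it inserts a random violated constraint, re-optimizes, and discards the inactive constraints.

Let $T$ be the time at which the climax is reached. A *vacancy* is a climax species that is currently absent. For the set $V$ of vacancies we put

$$N=|V|,\qquad B=\sum_{i\in V}\lambda_i^*,\qquad Q=\sum_{i\in V}(\lambda_i^*)^2 .\tag{4}$$

Thus $N$ is the missing diversity and $B$ is the missing biomass.

## Assembly times for Random Quadratic Programming (RQP)

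As in [1], the parameters are independent Gaussians,
$$c_{i\alpha}\sim\mathcal N(\mu_c/M,\sigma_c^2/M),\qquad K_\alpha\sim\mathcal N(\bar K,\sigma_K^2),\qquad m_i\sim\mathcal N(\bar m,\sigma_m^2),$$
with $\sigma_c,\sigma_K,\sigma_m>0$ and $M/S\to\gamma\in(0,\infty)$.

Some $m_i$ are negative, so (1) can be infeasible. Let $g$ be a standard Gaussian and $w_j(\Delta)=\mathbb E[(g+\Delta)^j;\,g+\Delta>0]$. We assume that for some $\rho>0$ and $\Delta\in\mathbb R$,

$$\gamma^{-1}\,\mathbb E\Big(\mu_c\rho\, w_1(\Delta)-\bar m+g\sqrt{\sigma_m^2+\sigma_c^2\rho^2w_2(\Delta)}\Big)_+^2<\sigma_c^2\rho^2w_0(\Delta)^2 .\tag{5}$$

This makes (1) feasible with a margin. For example, if $\mu_c=\bar m=\sigma_c=1$ and $\sigma_m=0.1$, then $\rho=0.2$ and $\Delta=0$ work for every $S/M\le10^7$.

A statement holds *for typical instances* if, for every $\varepsilon>0$ and all large $S$, it holds on a set of instances of probability at least $1-\varepsilon$. Its constants may depend only on $\varepsilon$ and the ensemble parameters. Probabilities inside the theorems refer to the arrivals.

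**Theorem 1 (assembly time).** *Assume (5). For typical instances, uniformly over all initial communities other than the climax, with probability $1-o(1)$,*

$$\boxed{\,T=\log\big(N+\sqrt S\,B\big)+O(\log\log S)\,}\tag{6}$$

*where $N$ and $B$ are evaluated at time zero. In particular:*

*(a) From the empty habitat, $T=\frac32\log S+O(\log\log S)$. Assembly takes $(\frac32+o(1))S\log S$ arrivals.*

*(b) If one species with $\lambda_i^*\ge1$ is deleted from the climax and the others relax, recovery takes time $\frac12\log S+O(\log\log S)$.*

Every species has arrived by time about $\log S$, and in (b) the deleted species returns in time of order one. The further delay in both cases arises because an abundant species cannot be missing alone.

**Theorem 2 (vacancies).** *Assume (5). For typical instances:*

*(a) Every community satisfies $N\ge\sqrt{SQ}/(\log S)^{O(1)}$.*

*(b) Start from the empty habitat and fix $0<\beta<\frac32$. With probability $1-o(1)$, at time $\beta\log S$,*
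$$N=S^{\min(1-\beta/2,\ 3/2-\beta)+o(1)} .$$

So the missing diversity decays at only half the immigration rate until time $\log S$, and at the full rate afterwards. Most arrivals change nothing.

**Theorem 3 (insertions).** *Assume (5). For typical instances and every initial community, the expected number of successful arrivals is $O(S)$. If instead the fastest-growing invader is always introduced next, the climax is reached after $O(S)$ invasions. From the empty habitat, every rule needs $\Omega(S)$ invasions.*

The intuition for the constant $\frac32$ is as follows. One missing species of order-one abundance shifts every other abundance by about $S^{-1/2}$, as cavity calculations suggest [3, 4]. About $\sqrt S$ climax species are this rare, and a fraction of them cannot persist until the missing species arrives. The last abundant species arrives at time $\log S$, and collecting these rare species takes a further $\log\sqrt S$. The main difficulty is to show that the extinctions they cause in turn add no further delay, although the community depends on $C$ through its entire history.

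## Discussion

The duality of [1] identifies the problem an ecosystem solves. For Gaussian RQP satisfying (5), Theorems 1 and 3 give its running time. The parameters that control species packing all drop out at leading order. The number of insertions is linear, in contrast with the exponential worst cases of related methods [10, 11]. We count insertions here, not the arithmetic needed to re-optimize after each one.

Assembly resembles coupon collecting with losses [14], except that the losses are caused by the coupons themselves and die out as the optimum approaches. Our proofs use Gaussian parameters, complete relaxation between arrivals, and the absence of an extinction threshold. Appendix A uses only six properties of the instance, so the theorems extend to any ensemble for which these can be verified.

---

## Appendix A. Derivation of the assembly laws

### Model setup

Put $\ell=\log S$, with $S$ large. We write $X\lesssim Y$ for $X\le\text{const}\cdot Y$, and $X\preceq Y$ for $X\le\ell^{\,\text{const}}\,Y$. The symbol $\asymp$ means $\lesssim$ in both directions. The letter $c$ denotes positive constants. The index $a$ runs over both species and resources.

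For $\lambda\ge0$, let $R$ and $\mu$ be the positive and negative parts of $K-C^T\lambda$, and let $s=m-CR=\nabla\Phi$. With $z=(\lambda,R)$ and $\eta=(s,\mu)$,

$$\eta=q+Hz,\qquad q=\begin{pmatrix}m\\-K\end{pmatrix},\qquad H=\begin{pmatrix}0&-C\\C^T&1\end{pmatrix}.\tag{A1}$$

In a community, $z_a\eta_a=0$ for all $a$. All entries are nonnegative, except possibly $s_i$ for species outside the subpool being optimized. Direct expansion gives, for two communities,

$$\Phi(\lambda)-\Phi(\lambda')=\tfrac12|R-R'|^2+s'\cdot\lambda+R'\cdot\mu .\tag{A2}$$

Let $I$ and $J$ be the supports of $\lambda^*$ and $R^*$. We call $I,I^c,J,J^c$ the four *blocks*. Given $C$, for $q$ outside finitely many hyperplanes, any optimum has $z^*+\eta^*>0$ and $C_{IJ}$ of full row rank. It is then isolated, hence unique by convexity. Along (2), the function $\sum_a(z_a-z_a^*\log z_a)$ has derivative $-|R-R^*|^2-z\cdot\eta^*$. LaSalle's principle and the rank condition give convergence to $z^*$. The same holds for every subpool.

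We use the principal pivot at the climax [15]. Put $(y_a,x_a)=(z_a,\eta_a)$ for $a\in I\cup J$, and $(y_a,x_a)=(\eta_a,z_a)$ otherwise. Then $x^*=0$, $y^*>0$, and (A1) becomes

$$y=y^*+Gx,\qquad x\cdot Gx=|\delta R|^2 .\tag{A3}$$

Here $x$ may be any vector, and $\delta R$ is the change of $R$ it produces in (A1). One has $G_{II}=(C_{IJ}C_{IJ}^T)^{-1}$. Let $G^\circ$ be the off-diagonal part of $G$.

For a community, put $E=\Phi(\lambda)-\Phi(\lambda^*)$ and $D=\{a:y_a=0\}$. The set $D$ contains $V$ and the support of $x$, and $x_a\ge0$ for $a\notin V$. By (A3),

$$a\in D,\ x_a\ge0\quad\Longrightarrow\quad y_a^*+G_{aa}x_a=|(G^\circ x)_a| .\tag{A4}$$

Let $\nu(\theta)=\#\{a:y_a^*\le\theta\}$ and $I_\theta=\{i\in I:\lambda_i^*\le\theta\}$. Appendix B shows that, under (5), typical instances are feasible and have the following properties, for some constants $\delta,\delta',b_0>0$.

- **(R1)** $\|C\|+\|G\|\lesssim1$ and $\Phi(0)-\Phi(\lambda^*)\lesssim S$. Also $x\cdot Gx\gtrsim|x|^2$ whenever $x$ has at most $\delta S$ nonzero entries in $I^c\cup J$. In particular $G_{aa}\asymp1$.
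- **(R2)** $\nu(\theta)\lesssim S\theta\log^2(e/\theta)$ for $0<\theta\le1$.
- **(R3)** $\max_a y_a^*\le\ell$.
- **(R4)** Each block has $\gtrsim S$ indices with $y_a^*\le1$ and $\gtrsim S$ with $y_a^*\in[2,3]$. For dyadic $\theta\in[\ell^2/S,1]$, $|I_\theta|\ge S\theta/\ell^2$.
- **(R5)** $\|G^\circ_{UU'}\|\preceq\sqrt{k/S}$ whenever $|U|,|U'|\le k$.
- **(R6)** Let $\theta$ be as in (R4), and let $\xi$ be supported on a set $U\subset I$ with $|U|\le|I_\theta|/\ell^{b_0}$. Then at least $|I_\theta|/10$ indices $i\in I_\theta\setminus U$ have $(G\xi)_i\le-\delta'|\xi|/\sqrt S$.

Fix such an instance. Property (R2) forces $\nu(S^{-2})=0$, so $\nu(\theta)\preceq S\theta$ for all $\theta>0$. Hence half of any set $U$ has $y_a^*\succeq|U|/S$, and

$$|U|^2\preceq S\sum_Uy_a^*,\qquad |U|^3\preceq S^2\sum_U(y_a^*)^2 .\tag{A5}$$

The same argument with $\nu(\theta)\lesssim S\sqrt\theta$ gives a bound without logarithms:

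$$(|U|/S)^5\lesssim S^{-1}\sum_U(y_a^*)^2 .\tag{A6}$$

### Counting successful invasions

**Lemma 1.** *Under (R1) and (R2) alone, every community satisfies*
$$E\asymp Q\asymp|x|^2\asymp\sum_D(y_a^*)^2,\qquad E\le-s\cdot\lambda^*,\qquad E\lesssim|s_-|^2 .$$

*Proof.* Since $\Phi(\lambda)\le\Phi(0)$, we have $E\lesssim S$. By (A2),
$$E=\tfrac12x\cdot Gx+\sum_{I^c\cup J}y_a^*x_a,$$
and every term is nonnegative.

We split $x$ as in compressed sensing [16]. Fix a constant $\theta_0$ with $\nu(\theta_0)\le\delta S/2$. From $I^c\cup J$ remove the indices with $y_a^*\le\theta_0$, and then the $\lfloor\delta S/2\rfloor$ remaining indices with largest $x_a$. Let $x''$ be the restriction of $x$ to what is left. Then $|x''|_1\lesssim E$ and $|x''|_\infty\lesssim E/S$, so $|x''|^2\lesssim E$. By (R1),
$$|x-x''|^2\lesssim(x-x'')\cdot G(x-x'')\lesssim x\cdot Gx+|x''|^2\lesssim E .$$

Exchanging the two communities in (A2) gives $E\le-s\cdot\lambda^*$. Therefore
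$$Q\le\sum_D(y_a^*)^2\le|Gx|^2\lesssim|x|^2\lesssim E\le|(s_V)_-|\sqrt Q\le|x|\sqrt Q ,$$
which implies all the claims. ∎

*Proof of Theorem 3.* A step along coordinate $i$ shows that the arrival of $i$ lowers $E$ by at least $(s_i)_-^2/2\|C\|^2$. As for randomized coordinate descent [17], Lemma 1 then gives

$$\mathbb E\,E(t)\le E(0)e^{-ct}.\tag{A7}$$

A species with $s_i<0$ has $y_i\le0$, so $y_i^*\le|(Gx)_i|$. By (A6), there are $\lesssim S(E/S)^{1/5}$ such species. This number is the rate of successful arrivals. Its expected time integral is $O(S)$ by (A7) and Jensen's inequality.

The fastest-growing invader has $s_i^2\gtrsim E/[S(E/S)^{1/5}]=(E/S)^{4/5}$. By concavity, introducing it lowers $(E/S)^{1/5}$ by $\gtrsim1/S$, which can happen only $O(S)$ times. Finally, from the empty habitat each of the $|I|\gtrsim S$ climax species must invade. ∎

### Deriving the lower bound on vacancies

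*Proof of Theorem 2(a).* Assume $N\ge1$ and put $d=|x|/\sqrt S$. By Lemma 1 we must show $N\succeq Sd$. Let $b_1$ be a large constant. If $d\ge\ell^{-b_1}$, then (R3) gives $N\ge Q/\ell^2\succeq Sd$.

Otherwise choose a dyadic $\theta\in(d/2\ell,d/\ell]$. If $\theta<\ell^2/S$, then $Sd\preceq1$ and we are done. If not, $n=|I_\theta|$ satisfies $Sd\preceq n\preceq Sd$. It remains to rule out $N\le n/\ell^{b_0}$.

Write $x=\xi+x'$, where $\xi$ is the restriction of $x$ to $V$. By (A5) and Lemma 1, $|D|/S\preceq d^{2/3}$. Applying (A4) on $D\setminus V$ and then (R5) gives $|x'|\preceq d^{1/3}|x|$. In particular $|\xi|\ge|x|/2$.

By (R6), at least $n/10$ species in $I_\theta\setminus V$ have $(G\xi)_i\le-\delta'd/2$. They are present, so
$$0<\lambda_i=\lambda_i^*+(G\xi)_i+(G^\circ x')_i .$$
Since $\lambda_i^*\le d/\ell$, this forces $(G^\circ x')_i\gtrsim d$. By (R5) again,
$$nd^2\preceq\frac{n+|D|}{S}\,|x'|^2\preceq d^{4/3}\,Sd^2 .$$
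As $n\succeq Sd$, we get $d\succeq1$, with an exponent independent of $b_1$. This is a contradiction for large $b_1$. ∎

### Bounding the extinctions along a history

The next lemma is deterministic and holds for every order of arrivals.

**Lemma 2.** *There is a constant $b$ with the following property. Consider at most $S^2$ consecutive arrivals, starting from a community with $E\le S/\ell^b$ and vacancy data $V,N,B,Q$. There is a set $L$ with*

$$\sum_L(y_a^*)^2\le\frac Q\ell,\qquad\sum_Ly_a^*\le\frac B\ell+\ell^{O(1)}Q,\qquad|L|\preceq\sqrt S\,B,\tag{A8}$$

*such that every final vacancy outside $L$ belongs to $V$ and did not arrive.*

*Proof.* Superscripts $u,v$ label the successive communities. Put $k=\max_u|D^u|$. Since $E^u$ is nonincreasing, (A5) gives $k/S\preceq\ell^{-b/3}$. The exponents hidden in $\preceq$ below do not depend on $b$.

Define $f_a^u=y_a^*+(G^\circ x^u)_a$, and let $\mathrm{osc}_a[u,v]$ be its maximum minus its minimum on $[u,v]$. Let $\Lambda$ be the least nonnegative number such that
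$$|x^u-x^v|^2\le\Lambda\,(E^u-E^v)\quad\text{for all }u<v .$$
It is finite, because $E$ drops strictly whenever the community changes.

*Step 1: a maximal inequality.* We use the dyadic argument of Rademacher and Menshov. Every subinterval of $[u,v]$ is a union of $O(\ell)$ dyadic intervals. By Cauchy–Schwarz,
$$\mathrm{osc}_a[u,v]^2\lesssim\ell\sum_{[u',v']}(f_a^{u'}-f_a^{v'})^2,$$
where the sum runs over dyadic intervals inside $[u,v]$. Sum over $a$ in any set $U$, and apply (R5) to the $2k$-sparse vectors $x^{u'}-x^{v'}$. The drops in $E$ telescope at each of the $O(\ell)$ scales, so

$$\sum_U\mathrm{osc}_a[u,v]^2\preceq\frac{|U|+k}{S}\,\Lambda\,(E^u-E^v).\tag{A9}$$

*Step 2: $\Lambda\lesssim1$.* By (R1), (A2) and (A3),
$$|x^u-x^v|^2\lesssim E^u-E^v+\sum_i\lambda_i^u\,(s_i^v)_- .$$
A species contributing to the sum is present at $u$ and absent at $v$, so it lies in $D^u\cup D^v$. At the first step $u'>u$ at which it is absent, it belongs to the subpool being optimized. Hence $s_i^{u'}\ge0$. From $y_i=f_i+G_{ii}x_i$ we find
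$$\begin{aligned}i\in I:&\quad f_i^u=\lambda_i^u,&&f_i^{u'}\le0,&&f_i^v=G_{ii}|s_i^v|,\\ i\notin I:&\quad f_i^u=-G_{ii}\lambda_i^u,&&f_i^{u'}\ge0,&&f_i^v=-|s_i^v| .\end{aligned}$$
In both cases $\lambda_i^u|s_i^v|\lesssim\mathrm{osc}_i[u,v]^2$. Now (A9) with $U=D^u\cup D^v$ gives $\Lambda\lesssim1+\ell^{O(1)}(k/S)\Lambda$. For large $b$, this implies $\Lambda\lesssim1$.

*Step 3: the set $L$.* Put
$$\phi_a=\max_u|(G^\circ x^u)_a|,\qquad L=\{a:\phi_a\ge y_a^*\},\qquad U=V\cup L .$$
When a climax species dies out or fails to invade, it lies in $D$ and has $x_i=s_i\ge0$. By (A4) it belongs to $L$. This proves the assertion about final vacancies.

The same observation, with (A4) for the indices outside $I$, shows that every $D^u$ lies in $U$. So $k\le|U|$. Combining (A9) with (R5) applied to $x^0$ gives

$$\sum_L(y_a^*)^2\le\sum_U\phi_a^2\preceq|U|\,Q/S .\tag{A10}$$

By (A5), $|L|^3\preceq S|U|Q$. Since $|U|\le N+|L|$, it follows that $|U|\preceq N+\sqrt{SQ}$. Applying (A5) to $V$, and using $Q\lesssim S$ and $Q\le\ell B$, we obtain
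$$|U|\preceq S(Q/S)^{1/3},\qquad|U|\preceq\sqrt{SB}.$$

The first of these and (A10) give the first bound in (A8), for large $b$. The second gives
$$\sum_Ly_a^*\le\sum_U\phi_a\preceq|U|\sqrt{Q/S}\preceq\sqrt{BQ},$$
and the second bound in (A8) follows by the AM–GM inequality.

Finally,
$$|x^u|_1\lesssim\sum_U(y_a^*+\phi_a)\le B+2\sum_U\phi_a\preceq B .$$
The entries of $G^\circ$ are $\preceq S^{-1/2}$ in absolute value, by (R5). Thus $\max_a\phi_a\preceq B/\sqrt S$, and $|L|\le\nu(\max_a\phi_a)\preceq\sqrt S\,B$. ∎

### Deriving the assembly time

*Proof of Theorem 1.* Write $\Psi=N+\sqrt S\,B=\sum_V(1+\sqrt S\lambda_i^*)$. We always have $\Psi\preceq S^{3/2}$.

*Upper bound.* If $E(0)\le S/\ell^b$, put $t_0=0$. Otherwise $\Psi(0)\ge\sqrt S\,Q(0)/\ell\succeq S^{3/2}$, and by (A7) we can choose $t_0=O(\log\ell)$ such that $E(t_0)\le S/\ell^b$ with probability $1-o(1)$. In both cases $\Psi(t_0)\preceq\Psi(0)$.

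Condition on such a state at $t_0$. With probability $1-o(1)$, each of the next $3\ell$ unit time intervals contains at most $S^2$ arrivals. Let $Q_j,B_j,N_j$ be the expectations at time $t_0+j$, restricted to the event that this bound has held so far.

A given vacancy receives no arrival in a unit interval with probability $e^{-1}$. With $r=e^{-1}+1/\ell$, Lemma 2 gives
$$Q_{j+1}\le rQ_j,\qquad B_{j+1}\le rB_j+\ell^{O(1)}Q_j,\qquad N_{j+1}\le rN_j+\ell^{O(1)}\sqrt S\,B_j .$$
We have $Q_0\le\ell B_0$, and $r^j\lesssim e^{-j}$ for $j\le3\ell$. Solving the recursions in order yields

$$B_j\preceq B(t_0)\,e^{-j},\qquad N_j\preceq\Psi(0)\,e^{-j}.\tag{A11}$$

So $N_j=o(1)$ for some $j=\log\Psi(0)+O(\log\ell)$. By Lemma 1, a community with no vacancies is the climax.

*Lower bound.* Sort the initial vacancies into $O(\ell)$ dyadic classes by the weight $1+\sqrt S\lambda_i^*$. Some class has $n$ members, each of weight at least $\omega$, with $n\omega\gtrsim\Psi(0)/\ell$.

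Let $\tau$ be the first time at which only one member has not yet arrived. The number not arrived by time $t$ is binomial with mean $ne^{-t}$, so $\tau\ge\log(n/\ell)$ with probability $1-o(1)$. At time $\tau$ the last member is a vacancy, and Theorem 2(a) gives $N(\tau)\succeq\omega$.

All these vacancies must arrive after $\tau$. By the strong Markov property and the same binomial estimate, $T-\tau\ge\log(N(\tau)/\ell)$ with probability $1-o(1)$. Hence $T\ge\log(n\omega)-O(\log\ell)$, which proves (6).

*The special cases.* For the empty habitat, (R4) gives $\Psi\gtrsim S^{3/2}$. This proves (a).

In (b), $s_j\ge0$ for all $j\in I\setminus\{i\}$. Lemma 1 gives $E\le|s_i|\lambda_i^*\lesssim\ell\sqrt E$, so $E\preceq1$. By (A4) and (R5), $\sum_{D\setminus\{i\}}(y_a^*)^2\preceq|D|/S$. Then (A5) gives $|D|\preceq\sqrt S$, and Cauchy–Schwarz gives $B\preceq1$. Thus $\sqrt S\le\Psi\preceq\sqrt S$. ∎

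*Proof of Theorem 2(b).* Increase $t_0$ by less than one so that $\beta\ell-t_0$ is an integer. The upper bounds follow from (A11), Markov's inequality and $N^2\preceq SB$.

For $\beta<1$, by (R4), with high probability $\gtrsim S^{1-\beta}$ species with $\lambda_i^*\ge2$ have not arrived by time $\beta\ell$. Part (a) then gives $N\succeq S^{1-\beta/2}$.

For $\beta\ge1$, apply this at a value $\beta'<1$ close to $1$. Each vacancy at time $\beta'\ell$ independently fails to arrive by time $\beta\ell$ with probability $S^{\beta'-\beta}$. So $N\succeq S^{1+\beta'/2-\beta}$ with high probability. Now let $\beta'\uparrow1$. ∎

## Appendix B. Derivation of properties (R1)–(R6)

Probabilities now refer to the instance. Each of the finitely many steps discards a set of instances whose probability is $o(1)$, or can be made arbitrarily small by the choice of constants.

We use the following bound [19]. For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/2}$. In particular we may assume $\|C\|\lesssim1$ and $|q|^2\lesssim S$.

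### A priori bounds

Gordon's inequality [18] states that, for compact index sets, continuous $\psi$, and independent standard Gaussian $W,g,g'$,
$$\mathbb P\Big(\min_u\max_R\,[u\cdot WR+\psi]<t\Big)\le2\,\mathbb P\Big(\min_u\max_R\,\big[|u|\,g\cdot R+|R|\,g'\cdot u+\psi\big]\le t\Big).$$
Put $\rho_0=1+\rho\sqrt{w_2(\Delta)}$ and apply this, conditionally on $m$, to the margin
$$F=\min_{u\ge0,\ |u|=1}\ \ \max_{R\ge0,\ |R|\le\rho_0\sqrt M}u\cdot(m-CR).$$
Choose $R=\rho(g+\Delta)_+$ in the comparison problem, and let $\langle R\rangle$ be its average entry. The comparison value is then at least
$$\sigma_c\,\frac{g\cdot R}{\sqrt M}-\Big|\Big(\mu_c\langle R\rangle\mathbf 1-m-\frac{\sigma_c|R|}{\sqrt M}\,g'\Big)_+\Big| .$$
By (5) and Bernstein's inequality, there is $\kappa>0$ such that $F\ge\kappa\sqrt S$, except with probability $e^{-cS}$.

For every $R\ge0$ we have $\Phi(\lambda)\ge K\cdot R-\frac12|R|^2+\lambda\cdot(m-CR)$. Hence $\Phi(\lambda)\ge F|\lambda|-O(|K|^2+S)$. When $F>0$ the optimum therefore exists, and

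$$F\,|\lambda^*|+\Phi(0)-\Phi(\lambda^*)\lesssim|K|^2+S .\tag{B1}$$

Thus $|\lambda^*|^2\lesssim S$ and $|y^*|^2\lesssim S$. By a union bound, the estimate on the multipliers also holds for all $M$ programs obtained by deleting one resource.

Next we show $|I|\gtrsim S$. Let $s^0=m-CK_+$. By (A2) with $\lambda'=0$,
$$|s^0_-|^2\le|s^0-s^*|^2\lesssim|R^*-K_+|^2\le2|\lambda^*|\,|s^0_I| .$$
Given $K$, the entries of $s^0$ are i.i.d. Gaussians with bounded mean and variance of order one. So $|s^0_-|^2\gtrsim S$, and hence $|s_I^0|^2\gtrsim S$. Since $\sum_i(s_i^0)^4\lesssim S$, Cauchy–Schwarz gives $|I|\gtrsim S$.

We also need

$$\operatorname{tr}G_{II}\lesssim S .\tag{B2}$$

Fix $C$ and $K$. The function $m\mapsto-\min\Phi$ is convex, and finite where $F>0$. Almost everywhere there, its gradient is $-\lambda^*$ and its Hessian is $G_{II}\oplus0$. By convexity, its distributional Laplacian dominates $\operatorname{tr}G_{II}$.

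The margin $F$ is 1-Lipschitz in $m$. Put $\chi=\min\{1,(2F/(\kappa\sqrt S)-1)_+\}$. Gaussian integration by parts and (B1) give
$$\mathbb E_m[\chi\operatorname{tr}G_{II}]\le\mathbb E_m\Big[|\lambda^*|\Big(\chi\,\frac{|m-\bar m\mathbf 1|}{\sigma_m^2}+|\nabla\chi|\Big)\Big]\lesssim|K|^2+S .$$
Markov's inequality proves (B2).

### The law of the matrix given the climax

Encode the climax by $h=z^*-\eta^*$, so that $y_a^*=|h_a|$ and $q=h_--Hh_+$. We change variables from $q$ to $h$, as in the Kac–Rice formula. On the feasible event, $(C,h)$ has density

$$\pi(C,h)=\varphi_C(C)\;\varphi_q(h_--Hh_+)\;\det(C_{IJ}C_{IJ}^T),\tag{B3}$$

where $\varphi_C$ and $\varphi_q$ are the Gaussian densities of the ensemble. The determinant is the principal minor of $H$ on $I\cup J$.

Fix $h$ with $|\lambda^*|^2\lesssim S$ and $|I|\gtrsim S$. Put $p=|I|$ and $p'=|J|-2$. Choose an orthonormal basis of $\mathbb R^J$ whose first two vectors span $\mathbf 1_J$ and $R_J^*$. In this basis, let $Y$ consist of the first two columns of $C_{IJ}$, and let $X$ consist of the last $p'$ columns of $C_{\cdot J}$.

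Condition on all of $C$ except $X$. By (B3), the density of $X$ is proportional to
$$\exp\Big(-\frac{M\operatorname{tr}XX^T}{2\sigma_c^2}-\frac{|X^T\lambda^*|^2}{2\sigma_K^2}\Big)\det(X_IX_I^T+YY^T).$$
Write $X=\Sigma^{1/2}Z$, where $\Sigma^{-1}=M/\sigma_c^2+\lambda^*\lambda^{*T}/\sigma_K^2$. The matrix $\Sigma$ preserves $\mathbb R^I$, is scalar on $\mathbb R^{I^c}$, and has eigenvalues $\asymp1/S$. The law of $Z$ is the standard Gaussian law $\mathbb P_0$, tilted by $\det(Z_IZ_I^T+\Omega)$ for a fixed positive semidefinite $\Omega$.

The tilt costs only a polynomial factor. For every event $\mathcal A$,

$$\mathbb P(Z\in\mathcal A)\le M\,\mathbb P_0(Z\in\mathcal A)^{1/2}.\tag{B4}$$

To see this, diagonalize $\Omega$ and expand in principal minors. The tilt becomes a nonnegative combination of Gram determinants of at most $p'$ independent Gaussian rows. The Gram determinant of $n$ rows is a product of independent variables $\chi^2_{p'},\dots,\chi^2_{p'-n+1}$. Its second moment divided by its squared mean is
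$$\prod_{j=0}^{n-1}\frac{p'-j+2}{p'-j}\le M^2 .$$
Cauchy–Schwarz proves (B4). Exponentially unlikely events thus remain exponentially unlikely. We draw three consequences.

*The climax is not saturated.* Suppose $|J|-|I|\le\delta_1S$. Compress $C_{IJ}C_{IJ}^T$ to a subspace of dimension $p-2$ orthogonal to the columns of $Y$. Compression can only decrease the trace of the inverse. So under $\mathbb P_0$,
$$\operatorname{tr}G_{II}\ge(M/\sigma_c^2)\operatorname{tr}(Z'Z'^T)^{-1},$$
where $Z'$ is a standard Gaussian $(p-2)\times p'$ matrix. Each diagonal entry of $(Z'Z'^T)^{-1}$ has the law $1/\chi^2_{|J|-|I|+1}$. Hence $\operatorname{tr}G_{II}\gtrsim S/\delta_1$, except with exponentially small probability. For small $\delta_1$ this is incompatible with (B2), so we may assume $|J|-|I|\gtrsim S$.

*Proof of (R1).* Let $U\subset I^c$ and $U'\subset J$ have sizes at most $\delta S$. Restrict $Z$ to the rows $I\cup U$, and to those column directions that vanish on $U'$. These directions form a space of dimension at least $p'-\delta S$.

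For small $\delta$, the least singular value of this restriction is $\gtrsim\sqrt S$, except with probability $e^{-cS}$, where $c$ is independent of $\delta$. There are $e^{O(\delta\log(1/\delta))S}$ pairs $(U,U')$. So, simultaneously for all pairs,
$$|(C^Tv)_{J\setminus U'}|\gtrsim|v|\quad\text{for all }v\text{ supported on }I\cup U .$$
Taking $U=U'=\emptyset$ bounds the inverse of the $I\cup J$ submatrix of $H$, so $\|G\|\lesssim1$.

Now let the support of $x$ meet $I^c\cup J$ in $U\cup U'$. Then $\delta\lambda$ is supported on $I\cup U$, and $C^T\delta\lambda=-\delta R$ on $J\setminus U'$. Hence $|\delta\lambda|\lesssim|\delta R|$, and (A1) gives $|x|\lesssim|\delta R|$. With (A3) and (B1), this proves (R1).

*The spectrum is spread out.* Under $\mathbb P_0$, the first two spectral moments of $Z_IZ_I^T/M$ have means $p'/M$ and $p'(p'+p+1)/M^2$. By Gaussian concentration of Schatten norms, its eigenvalues have variance at least $pp'/2M^2$, except with probability $e^{-cS}$.

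The matrix $C_{IJ}C_{IJ}^T$ differs from $\sigma_c^2Z_IZ_I^T/M$ by a matrix of bounded rank and norm. Passing to reciprocal eigenvalues gives

$$p^{-1}\operatorname{tr}G_{II}^2-\big(p^{-1}\operatorname{tr}G_{II}\big)^2\gtrsim1 .\tag{B5}$$

### The distribution of abundances

*Proof of (R2).* Vary $q_a$ alone. Two optima satisfy
$$0\ge\delta z\cdot\delta\eta=\delta z_a\,\delta q_a+|\delta R|^2,$$
so $z_a^*$ is nonincreasing in $q_a$. Once $z_a^*=0$, increasing $q_a$ only increases $\eta_a^*$. Thus $h_a$ is monotone in $q_a$, with slope $-G_{aa}$ or $-1$ almost everywhere.

Since $q_a$ has a bounded density, $\mathbb P(|h_a|\le\theta,\ \text{(R1)})\lesssim\theta$. Apply Markov's inequality to $\nu(2^{-j})$ at a large multiple of $S2^{-j}(j+1)^2$, and sum over $j\ge0$.

*Proof of (R3).* Let primes denote the community of the pool without species $i$. If $i\notin I$, then $y_i^*=s_i'$. If $i\in I$, Lemma 1 gives $(\lambda_i^*)^2\lesssim E'\le|s_i'|\lambda_i^*$. In both cases
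$$y_i^*\lesssim|m_i-(CR')_i| .$$
The vector $R'$ is independent of $m_i$ and of row $i$, and $|R'|^2\lesssim S$ on the retained instances.

Next delete resource $\alpha$, and extend the resulting optimum by $R'_\alpha=0$ and $\mu'_\alpha=(C^T\lambda'-K)_\alpha$. If $\alpha\notin J$, then $y_\alpha^*=\mu'_\alpha$. Otherwise
$$(R_\alpha^*)^2\le|R'-R^*|^2=(z'-z^*)\cdot(\eta'-\eta^*)\le-R_\alpha^*\mu'_\alpha .$$
So $y_\alpha^*\le|\mu'_\alpha|$. Here $\lambda'$ is independent of $K_\alpha$ and of column $\alpha$, and $|\lambda'|^2\lesssim S$.

Each $y_a^*$ is therefore controlled by a conditionally Gaussian variable with bounded mean and variance. A union bound gives $\max_ay_a^*\lesssim\sqrt\ell$.

*Proof of (R4).* Treat the species and the resources separately. Let $\mathcal I\subset[-3,3]$ be an interval, and let $n_{\mathcal I}$ count the indices of the chosen type with $h_a\in\mathcal I$.

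On the set $\mathcal G$ of instances retained so far, the vectors $h$, $\nabla\log\varphi_q$ and $H^T\nabla\log\varphi_q$ have squared norms $O(S)$. Call $a$ *movable* if coordinate $a$ of all three is bounded by a large constant. At least half the indices of each type are movable.

Replace a movable $h_a$ by any $t\in\mathcal I$. In (B3), $\log\varphi_q$ changes by $O(1)$. The determinant is unchanged, or is multiplied by $G_{aa}\gtrsim1$ if the sign of $h_a$ changes. The new density is thus at least a constant times the old one, and $n_{\mathcal I}$ grows by at most one.

Average over $t$, sum over $a$, and integrate. The old value of $h_a$ ranges over a bounded interval, so
$$S\;\mathbb P(\mathcal G,\ n_{\mathcal I}\le n)\lesssim\frac{\mathbb E[n_{\mathcal I};\ n_{\mathcal I}\le n+1]}{|\mathcal I|}\le\frac{n+1}{|\mathcal I|}.$$

For the first part of (R4), use $\mathcal I=\pm(0,1]$ and $\pm[2,3]$, with $n$ a small multiple of $S$. For the second, use $\mathcal I=(0,\theta]$ and $n=S\theta/\ell^2$. Each of the $O(\ell)$ dyadic values of $\theta$ then fails with probability $O(\ell^{-2})$.

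### The response to sparse perturbations

Condition on $h$ satisfying (R3) and (R4). Let $P$ project onto the span of the restrictions of $\mathbf 1$ and $y^*$ to the four blocks. Each block has size $\gtrsim S$, and the entries of $y^*$ on it have variance $\gtrsim1$ and are at most $\ell$. Hence $|Pe_a|\preceq S^{-1/2}$ for each coordinate vector $e_a$, and

$$|Pv|\preceq\sqrt{k/S}\quad\text{for every }k\text{-sparse unit vector }v .\tag{B6}$$

Let $O$ be a Haar-random rotation that preserves each block and fixes the range of $P$ pointwise. It lives on a product of four special orthogonal groups. Rotating the rows and columns of $C$ by $O$ preserves (B3) and sends $G$ to $OGO^T$. We may therefore fix a matrix with $\|G\|\lesssim1$ that satisfies (B5), and replace it by $OGO^T$.

The mean of the rotated matrix is $PGP+\Gamma(1-P)$, where $\Gamma$ is diagonal, bounded, and constant on each block.

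On a product of groups $SO(n_j)$, a function with Hilbert–Schmidt Lipschitz constant $1$ deviates from its mean by $t$ with probability at most $2\exp[-(\min_j n_j-2)t^2/24]$ [20]. So for fixed unit vectors $v,v'$,

$$\mathbb P\big(|v\cdot Gv'-\mathbb E\,v\cdot Gv'|>t\big)\le2e^{-cSt^2},\tag{B7}$$

and the same holds with $G_{II}^2$ in place of $G$.

*Proof of (R5).* Take $t=\ell\sqrt{k/S}$ in (B7). There are $e^{O(k\ell)}$ choices of two supports of size at most $k$ and of points in $\frac14$-nets of their unit spheres. A union bound and (B6) give $\|(G-\Gamma)_{UU'}\|\preceq\sqrt{k/S}$ for all $k$. The case $k=1$ bounds the diagonal of $G-\Gamma$, and (R5) follows.

*Proof of (R6).* Work in $\mathbb R^I$ and put $\Theta=G_{II}$. Fix $\theta$, a set $U$ of size $k\ge1$, and a unit vector $\xi$ supported on $U$. Suppose $n=|I_\theta|\ge k\ell^{b_0}$. Let $\xi'=(1-P)\xi$, and decompose
$$\Theta\xi'=P\Theta\xi'+t\xi'+\zeta,$$
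where $|t|\lesssim1$ and $\zeta$ is orthogonal to $\xi'$ and to the range of $P$.

By (B7), $|P\Theta\xi'|\preceq\sqrt{k/S}$, except with probability $O(e^{-ck\ell^2})$. Also by (B7), $\xi'\cdot\Theta\xi'$ and $|\Theta\xi'|^2$ are within any fixed tolerance of the first two spectral moments of $\Theta$, except with probability $e^{-cS}$. Then (B5) gives $|\zeta|\gtrsim1$. Outside $U$ we have $\xi'=-P\xi$, so (B6) yields

$$\big|(\Theta\xi-\zeta)_{I\setminus U}\big|\preceq\sqrt{k/S}.\tag{B8}$$

By invariance under the rotations that fix $\xi'$, the direction of $\zeta$ is uniform in a subspace of codimension three. Represent this direction as $g'/|g'|$, where $g'$ is the projection of a standard Gaussian vector $g\in\mathbb R^I$. Except with probability $e^{-cn}$:

- $|g|\le2\sqrt S$;
- $|g-g'|^2\le n/400$;
- at least $n/7$ coordinates of $g$ in $I_\theta\setminus U$ are below $-1$.

At least $n/8$ of these coordinates of $g'$ are then below $-\frac12$. For a suitable constant $\delta'$, they satisfy $\zeta_i\le-3\delta'/\sqrt S$. For large $b_0$, the error in (B8) exceeds $\delta'/\sqrt S$ on at most $n/40$ coordinates. So at least $n/10$ coordinates have $(G\xi)_i\le-2\delta'/\sqrt S$.

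Finally, take a union bound over $\theta$, $k$, $U$ and a $1/S$-net of vectors $\xi$. For each $k$ there are $e^{O(k\ell)}$ choices, each failing with probability $O(e^{-ck\ell^2})$. Passing from the net to an arbitrary unit vector changes each coordinate of $G\xi$ by $O(1/S)$. This proves (R6) and completes the proofs of Theorems 1–3. ∎
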